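# The value of partly incorrect information in clustering well-separated Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Literature co-occurrence weights can assist the clustering of disease prevalence trends, although some of the weights are wrong. We ask how many clustering errors a given weight matrix can prevent. We assume Gaussian noise with known covariance, fixed dimension, a fixed number of clusters of comparable size, and a separation $\Delta\to\infty$ with $\Delta^5\le n$, where $n$ is the number of diseases. The weights are deterministic and otherwise arbitrary. To first order, every risk function satisfies a single matrix inequality, and for $\Delta^2\ge8\log n$ every solution of that inequality is attainable. The locally minimax risk at a given quality of information is a largest eigenvalue. One procedure attains it without knowing the quality, the centres or the number of clusters. A quadratic-time rule is never worse, to first order, than the information-free optimum. For two equal clusters, suppose that the weight matrix has equal row sums and an almost perfect bisection, and that a share $\epsilon<1/2$ of its weight is wrong. The optimal error is then multiplied by a factor between $\sqrt{2\epsilon}$ and $2\sqrt{\epsilon(1-\epsilon)}$, and both ends occur. For a cycle, the factor is determined by the ground-state energy of the transverse-field Ising chain.

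*Key words and phrases.* Clustering, information incorporation, minimax risk, principal eigenvalue.

## 1. Introduction

Prevalence series are short, while the literature on the connections among diseases is large. Ma et al. (2024) use this literature in clustering. They turn co-occurrence counts into a weight matrix $W$, smooth the curves along $W$, mix the smoothed and observed curves with a weight $\tau$, and apply penalized fusion. The mixing, related to that of Jiang, He and Zhang (2016), is there because $W$ can be partly wrong. Their theory gives a consistent local minimizer, but it also applies at $\tau=0$, and it does not say how many errors the information prevents.

In this study we ask what the best possible answer is. *Given $W$, by what factor can any procedure reduce the clustering error when an unknown part of $W$ is wrong?*

Without information, the optimal error rate for Gaussian clusters is $\exp\{-(1+o(1))\Delta^2/8\}$ (Lu and Zhou (2016), Löffler, Zhang and Zhou (2021)). Abbe, Fan and Wang (2022) find the exponent when the side information is a block model with the same labels. Fichtenberger et al. (2025) combine noisy labels with a deterministic graph in which every true cluster is an expander. Krishnamurthy (2016) bounds the minimax error for any finite class of Gaussian means, with unequal constants in the two exponents.

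Two studies are closest to ours. Gu, Lyu and Wang (2024) use a second data set whose labels are wrong with probability $\epsilon$, and adaptively attain the two-cluster optimum up to a constant factor. For fixed $\epsilon$, however, the entire gain is a constant factor. Alvarado, Agrell and Brännström (2018) find the exact high signal-to-noise Bayes error for a *fixed* set of known Gaussian means. It is proportional to the sum of $\sqrt{\nu(x)\nu(x')}$ over nearest neighbours, where $\nu$ is the prior. Our matrix inequality is a dual form of their formula, made uniform over exponentially many partitions.

This study adds the following, under the assumptions in the abstract. First, it describes the attainable risk functions, leading constant included. Second, it identifies the locally minimax risk for every $W$ and shows that adaptation to the quality of $W$ costs nothing to first order. Third, it gives a fast rule with an explicit guarantee that cannot be improved over all $W$. Last, it evaluates the optimum for matchings, diffuse matrices and cycles.

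## 2. Data

### 2.1. Prevalence curves

Suppose that the curves lie in the span of $p$ basis functions, and that the error vectors are independent and Gaussian with a known common covariance. The standardized least squares coefficients are then
$$U_i=\theta_{z_i}+\xi_i,\qquad \xi_i\sim N(0,I_p)\ \text{independently},\qquad i=1,\dots,n,$$
where $z\in[K]^n$ holds the labels. Let $n_k=n_k(z)$ be the size of cluster $k$, and let $\mathcal Z=\{z:\min_k n_k\ge c_0n\}$ for a known constant $c_0\in(0,1/K)$. With $\bar\Phi$ the normal upper tail, put
$$\Delta_{kl}=\|\theta_k-\theta_l\|,\quad \Delta=\min_{k\ne l}\Delta_{kl},\quad q_{kl}=\bar\Phi(\Delta_{kl}/2),\quad q=\bar\Phi(\Delta/2).$$

The loss of an estimated partition $\hat{\mathcal G}$ is the number of misclustered diseases. This is the least Hamming distance $d_H(y,z)$ over vectors $y$ of positive integers that induce $\hat{\mathcal G}$. The risk $R(z)$ is the expected loss, viewed as a function of $z$ with the centres fixed.

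### 2.2. Existing information

Let $W$ be deterministic, symmetric and nonnegative, with zero diagonal and no zero row. Divide each row by its sum to obtain $P$, and let $\kappa_j=\sum_iP_{ij}$, so that $\sum_j\kappa_j=n$. No relation between $W$ and $z$ is assumed. The quality of the information is recorded by the $K\times K$ table
$$M_{kh}(z)=\frac1n\sum_{i,j}P_{ij}1\{z_i=k,\ z_j=h\}.$$
Its $k$th row sums to $n_k/n$, and its off-diagonal mass is the share of wrong weight. In the entrywise $\ell_1$ norm,
$$\|M(x)-M(z)\|_1\le\frac2n\sum_{i:x_i\ne z_i}(1+\kappa_i).\tag{1}$$
The labellings of quality close to $M$ form the set
$$A_\delta(M)=\{x\in[K]^n:\|M(x)-M\|_1\le\delta\}.$$

## 3. Methods

### 3.1. Nearest-centre clustering

Draw a pilot set $I$ by including each disease independently with probability $\gamma=1/\log n$. Fix $r_0$ with $\Pr(\|\xi_1\|>r_0)\le c_0/16$. Call a pilot point a *core* point if at least $c_0\gamma n/4$ pilot points lie within $2r_0$ of it.

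Select a maximal set of core points at mutual distances above $6r_0$, and assign each pilot point to the nearest selected point. The coordinatewise medians of the resulting groups are the estimated centres $\hat\theta_k$. If there are fewer than two, return a single cluster.

Define $\hat\Delta$ and $\hat q_{kl}$ from these centres, and put $H=\max(2,\log\hat\Delta)$. For every $i$, let $\tilde z_i$ index the estimated centre nearest to $U_i$.

### 3.2. Incorporating information through a guide

A *guide* is a family of numbers $\rho_i(k,l;x_{-i})\in[1/H,H]$ with $\rho_i(k,l;\cdot)\rho_i(l,k;\cdot)=1$. It may depend on $W$ and on the pilot data. For $i\notin I$, say that $k$ beats $l$ if
$$\|U_i-\hat\theta_l\|^2-\|U_i-\hat\theta_k\|^2>4\log\rho_i(k,l;\tilde z_{-i}).$$
The guided rule gives disease $i$ the label that beats all others. If there is none, or if $i\in I$, it keeps $\tilde z_i$.

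A function $f\ge0$ on $[K]^n$ defines a guide by truncating $f(x^{i\to l})/f(x^{i\to k})$ to $[1/H,H]$. Here $0/0=1$, and $x^{i\to l}$ is $x$ with its $i$th label set to $l$.

The *table rule* is a guided rule with a closed form. Let $M^{(i)}$ be $M(\tilde z)$ computed with row and column $i$ of $P$ set to zero. For $i\notin I$, take
$$\hat z_i=\arg\min_k\Big\{\tfrac12\|U_i-\hat\theta_k\|^2-\sum_jP_{ij}\log\big(M^{(i)}_{k,\tilde z_j}+1/H\big)\Big\}.\tag{2}$$
This resembles the leave-one-out refinement of Gao et al. (2017), but no model for the graph is assumed.

### 3.3. Statistical properties

Assume the following conditions.

**(C1)** $K\ge2$, $p$ and $c_0$ are fixed, and $z\in\mathcal Z$.

**(C2)** As $n\to\infty$, $\Delta\to\infty$ and $\Delta^5\le n$.

Statements are for large $n$. Constants $c,C>0$ depend only on $K,p,c_0$. In Theorems 3.1–3.3, the $o(nq)$ terms are uniform in the labels, the weights, the procedures and the sets involved.

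Define a symmetric matrix $Q$ indexed by $[K]^n$. Set $Q(x,x^{i\to l})=q_{x_il}$ for $l\ne x_i$, and set all other entries to zero. Thus $\|Q\|\le Knq$. Let $Q_A$ be the principal submatrix on $A$, and let $\Lambda(A)$ be its largest eigenvalue, with $\Lambda(\emptyset)=0$.

**Theorem 3.1.** *Suppose that (C1) and (C2) hold.*

*(a) The risk of every procedure, even one given $K$ and the centres, satisfies*
$$\operatorname{diag}\big(R(z)+Cnq\Delta^{-2}\big)_{z\in\mathcal Z}\succeq Q_{\mathcal Z}.$$

*(b) Let $A\subset[K]^n$ and $\operatorname{diag}(r)\succeq Q_A$. There is a guided rule, with its estimated centres numbered to match the true ones, such that*
$$R(z)\le\max\{r(x):d_H(x,z)<ne^{-\Delta^2/8}\}+o(nq)$$
*at every $z\in\mathcal Z$ for which this Hamming ball lies in $A$.*

*(c) If $\Delta^2\ge8\log n$, the ball is $\{z\}$. Parts (a) and (b) then also hold for the probability of returning a wrong partition, with $o(nq)$ in place of $Cnq\Delta^{-2}$.*

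For given centres and $\Delta^2\ge8\log n$, the inequality $\operatorname{diag}(R)\succeq Q_{\mathcal Z}$ therefore describes all attainable risks to first order. In particular, the minimax risk over any $A\subset\mathcal Z$ is $\Lambda(A)+o(nq)$. The guide from $f$ has risk about $Qf/f$, a discrete counterpart of the formula of Stein (1981), in which the Laplacian of the square root of a marginal density appears.

The next result needs neither $\Delta^2\ge8\log n$ nor any knowledge of the centres.

**Theorem 3.2.** *Suppose that (C1) and (C2) hold. There is one procedure, using only the data, $W$ and $c_0$, whose risk satisfies*
$$R^*(z)\le\Lambda\big(A_\delta(M(z))\big)+o(nq)\qquad\text{for all }z\in\mathcal Z,\ \delta\ge2/\Delta.$$
*Conversely, every procedure has $\max_{x\in A}R(x)\ge\Lambda(A)-o(nq)$ for every nonempty $A\subset\mathcal Z$.*

Take $A=A_\delta(M(z))$, assuming it lies in $\mathcal Z$. A competitor that is told the centres and the table $M(z)$ still cannot beat $R^*(z)$ throughout $A$, to first order.

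For explicit bounds, define
$$B(z)=\sum_{k\ne l}q_{kl}\sqrt{n_kn_l},\qquad F(M)=\sum_{k\ne l}q_{kl}\sum_h\sqrt{M_{kh}M_{lh}}.$$

**Theorem 3.3.** *Suppose that (C1) and (C2) hold, and let $\delta\ge2/\Delta$.*

*(a) For every $W$, the table rule has $R(z)\le nF(M(z))+o(nq)$. Moreover $nF(M(z))\le B(z)$.*

*(b) If $N=\{x:\sum_k|n_k(x)-n_k(z)|\le\delta n\}$ lies in $\mathcal Z$, every procedure has $\max_{x\in N}R(x)\ge B(z)-o(nq)$.*

*(c) If $W$ is a perfect matching, then $\Lambda(A_\delta(M(z)))\ge nF(M(z))-o(nq)$.*

A procedure that ignores $W$ and treats the diseases symmetrically has a risk that depends only on the cluster sizes. So $B$ is the locally minimax risk without information. The table rule never exceeds it to first order, however wrong $W$ is. The rule gains on the pair $(k,l)$ whenever rows $k$ and $l$ of $M$ are not proportional. By (c), its guarantee cannot be improved over all $W$.

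When the weights are spread over many diseases, the eigenvalue has a simpler form. For an $n\times K$ row-stochastic matrix $\Pi$, put
$$G(\Pi)=\sum_i\sum_{k\ne l}q_{kl}\sqrt{\Pi_{ik}\Pi_{il}},\qquad \Gamma_\delta(M)=\max\{G(\Pi):\|n^{-1}\Pi^\top P\Pi-M\|_1\le\delta\},$$
with an empty maximum equal to zero. Call $W$ *diffuse* if $\|P\|_F^2=o(n)$, which is the mean-field condition of Basak and Mukherjee (2017).

**Theorem 3.4.** *If $K$ and $\delta>0$ are fixed and $W$ is diffuse, then*
$$\Gamma_{\delta/2}(M)-o(nq)\le\Lambda(A_\delta(M))\le\Gamma_{2\delta}(M)+o(nq).$$

Proofs are given in the Supplementary Material below.

### 3.4. Computation

The table rule takes $O(n^2)$ operations. The procedure of Theorem 3.2 solves eigenvalue problems of dimension up to $K^n$, so it serves as a benchmark only.

## 4. Two-cluster analysis

Let $K=2$, and let $W$ have equal row sums. Equal clusters with a share $\epsilon$ of wrong weight have the table
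$$M_\epsilon=\frac12\begin{pmatrix}1-\epsilon&\epsilon\\ \epsilon&1-\epsilon\end{pmatrix},$$
and $B=nq$. Define
$$\overline V(\epsilon)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\Lambda(A_\delta(M_\epsilon))}{nq}.$$
Define $\underline V$ with $\liminf$, and write $V$ when the two agree. By Theorem 3.2, this is the factor by which the information multiplies the optimal error. Say that $W$ has an *almost perfect bisection* if $M(z^0)\to M_0$ for some labellings $z^0$.

**Corollary 4.1.** *Let $K=2$ and $0<\epsilon<1/2$. If $W$ has equal row sums and an almost perfect bisection, then*
$$\sqrt{2\epsilon}\le\underline V(\epsilon)\le\overline V(\epsilon)\le2\sqrt{\epsilon(1-\epsilon)}.$$
*Among these matrices:*

*(a) a perfect matching has $V(\epsilon)=2\sqrt{\epsilon(1-\epsilon)}$;*

*(b) every diffuse matrix has $V(\epsilon)=\sqrt{2\epsilon}$;*

*(c) the unweighted cycle has*
$$V(\epsilon)=\min_{b\ge0}\{e(b)-b(1-2\epsilon)\},\qquad e(b)=\frac1\pi\int_0^\pi\sqrt{1+b^2+2b\cos t}\,dt.$$

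The value of such information thus obeys a square-root law. In the worst case over the location of the wrong weight, a dense matrix improves on one partner per disease by a factor of at most $\sqrt2$. The table rule is always within that factor of the optimum.

For example, $e(1)=4/\pi$ and $e'(1)=2/\pi$. At $\epsilon=1/2-1/\pi\approx0.18$, the factors are $0.771$ for a matching, $2/\pi\approx0.637$ for the cycle and $0.603$ for a diffuse matrix.

The results also suggest a scale for $\tau$. Take a matching with unit weights, white noise and $X^\top X=TI$ in the notation of Ma et al. (2024). Their mixed response has coefficients $(1-a)U_i+aU_{i'}$, where $i'$ is the partner of $i$ and $a=2\tau\eta/(1+4\eta)$. Classifying it to the nearest true centre has error rate
$$(1-\epsilon)\,\bar\Phi\Big(\frac{\Delta}{2v}\Big)+\epsilon\,\bar\Phi\Big(\frac{(1-2a)\Delta}{2v}\Big),\qquad v^2=1-2a+2a^2.$$
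For fixed $a\in(0,1/2)$, the ratio of this rate to $q$ diverges. For $a=4s/\Delta^2$, the ratio tends to $(1-\epsilon)e^{-s}+\epsilon e^s$, whose minimum is the optimum in (a). This calculation concerns the mixed response and not the subsequent fusion step.

## 5. Discussion

We have reduced the value of a partly incorrect weight matrix to a largest eigenvalue, and shown that this value can be realized without knowing how incorrect the matrix is.

The results have limitations. The errors are additive $o(nq)$ terms, so gains of diverging order are not quantified. The number of clusters is fixed and their sizes are comparable, whereas the analysis of Ma et al. (2024) finds many small clusters. We have not analyzed real data. Whether Theorem 3.2 can be achieved in polynomial time for every $W$ is left open.

## Supplementary Material

### S1. The risk of a guided rule

**Lemma S1.** *There is an event $\mathcal E$, determined by the pilot, with $\Pr(\mathcal E^c)\le q^2$. On $\mathcal E$, exactly $K$ centres are found and, after renumbering, $\max_k\|\hat\theta_k-\theta_k\|\le\Delta^{-5/4}$.*

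*Proof.* Put $n'=\gamma n$. By Chernoff's bound, the following hold except with probability $Ce^{-cn'/\Delta^2}$:

- every cluster has at least $c_0n'/2$ pilot points;
- at most $c_0n'/8$ pilot points have $\|\xi_i\|>r_0$;
- at most $n'/\Delta^2$ pilot points have $\|\xi_i\|>\Delta/4$.

Then each cluster contains a core point within $r_0$ of its centre, and every core point is within $3r_0$ of some centre. Hence exactly one point is selected near each centre. Pilot points with $\|\xi_i\|\le\Delta/4$ are assigned correctly.

Let $t=\Delta^{-5/4}/\sqrt p$. By Hoeffding's inequality, except with probability $Ce^{-ct^2n'}$, in each cluster and coordinate the number of pilot noises below $t$ exceeds half by at least $ctn'$. The same holds for those above $-t$. Since $t\gg\Delta^{-2}$, the misassigned points cannot move a median more than $t$ from its target. Finally, $t^2n'/\Delta^2\to\infty$ by (C2), so the total failure probability is at most $q^2$. ∎

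The renumbering depends only on the pilot. The table rule's bound and the bound in Theorem 3.2 are invariant under renumbering, so we take it to be the identity. For a guide, put
$$\mathcal R(x)=\sum_i\sum_{l\ne x_i}q_{x_il}\,\rho_i(x_i,l;x_{-i})\le KHnq.$$

**Lemma S2.** *For every $i$, $\Pr(\tilde z_i\ne z_i,\mathcal E)\le Cq$. Every guided rule satisfies $R(z)\le E[1_{\mathcal E}\mathcal R(\tilde z)]+o(nq)$.*

*Proof.* On $\mathcal E$ we have $H=\log\Delta+o(1)$. Let $\mu\ge\Delta/2$, $|s|\le\log H$ and $|u|\le C\Delta^{-5/4}$. The function $\log\bar\Phi$ is concave, with slope at $\mu$ in $[-\mu-1/\mu,-\mu]$. Hence $\bar\Phi(\mu-s/\mu)\le\bar\Phi(\mu)e^{s+|s|/\mu^2}$. Beyond $\Delta/2-2\log H/\Delta-|u|$, the normal density is at most $CH\Delta q$. Therefore
$$\bar\Phi(\mu-s/\mu-u)\le e^s\bar\Phi(\mu)+o(q).\tag{3}$$
The same density estimate, with $s=0$, gives $|\hat q_{kl}-q_{kl}|\le C\Delta^{-1/4}q$.

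Let $k=z_i$. Let $v_l$ and $\hat v_l$ be the unit vectors from $\theta_k$ to $\theta_l$ and from $\hat\theta_k$ to $\hat\theta_l$. On $\mathcal E$, $\|\hat v_l-v_l\|\le4\Delta^{-9/4}$, and $\tilde z_i=l\ne k$ implies $\langle\xi_i,\hat v_l\rangle\ge\Delta/2-2\Delta^{-5/4}$. So either $\|\xi_i\|>\Delta$, or $\langle\xi_i,v_l\rangle\ge\Delta/2-C\Delta^{-5/4}$ for some $l$. This event has probability at most $Cq$ and is independent of $I$. That proves the first claim, and shows that the pilot diseases contribute at most $C\gamma nq=o(nq)$ errors.

For $i\notin I$, condition on $I$ and $U_{-i}$, which determine $\mathcal E$, the guide and $\tilde z_{-i}$. With $s=\log\rho_i(k,l;\tilde z_{-i})$, label $k$ fails to beat $l$ exactly when
$$\langle\xi_i,\hat v_l\rangle\ge\hat\Delta_{kl}/2-2s/\hat\Delta_{kl}-\langle\theta_k-\hat\theta_k,\hat v_l\rangle.$$
By (3), the conditional error probability on $\mathcal E$ is at most
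$$\sum_{l\ne k}q_{kl}\,\rho_i(k,l;\tilde z_{-i})+o(q).$$
This sum is the $i$th term of $\mathcal R(\tilde z)$ when $\tilde z_i=z_i$, and it is always at most $KHq$. Summing over $i$ proves the lemma, because $nq^2\log\Delta=o(nq)$. ∎

Together with (1), the first claim gives
$$E[1_{\mathcal E}\,d_H(\tilde z,z)]\le Cnq,\qquad E[1_{\mathcal E}\|M(\tilde z)-M(z)\|_1]\le Cq.\tag{4}$$

### S2. Proof of Theorem 3.1

**Lemma S3.** *Let $\mu\ge2$ and $w=\bar\Phi(\mu)$. The error probabilities $\alpha,\beta$ of any test between $N(-\mu,1)$ and $N(\mu,1)$ satisfy*
$$(\alpha+4w/\mu^2)(\beta+4w/\mu^2)\ge w^2.$$

*Proof.* By the Neyman–Pearson lemma and symmetry, we may take $\alpha=\bar\Phi(\mu+t)$ and $\beta=\bar\Phi(\mu-t)$ with $t\in[0,\infty]$. Put $t_1=\min(t,1)$. Since $(\log\bar\Phi)''\ge-1$, we have $\alpha\beta\ge w^2(1-t_1^2)$. Since $(\log\bar\Phi)'(x)\le-x$, we have
$$\beta\ge we^{(\mu-1)t_1}\ge w(\mu-1)^2t_1^2\ge w\mu^2t_1^2/4.$$
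Thus $\alpha\beta+4w\beta/\mu^2\ge w^2$. ∎

*Part (a), labelled estimates.* Let $\hat z$ be any estimate with positive integer labels, and put $R'(z)=E_zd_H(\hat z,z)$. Let $D_{kl}$ be the set of points whose two nearest centres are $\theta_k$ and $\theta_l$. For $z_i=k$ and $z'=z^{i\to l}$, define
$$a(z,z')=\Pr\nolimits_z(\hat z_i\ne k,\ U_i\in D_{kl}).$$
For fixed $k$ these sets are disjoint, so $\sum_{z'}a(z,z')\le R'(z)$.

Test $z$ against $z'$ as follows. On $D_{kl}$, accept $z$ if and only if $\hat z_i=k$. Off $D_{kl}$, choose the nearer of $\theta_k$ and $\theta_l$.

Under $z$, an error off $D_{kl}$ requires $\theta_l$ and a third centre $\theta_m$ both to be nearer than $\theta_k$. Put $g=\theta_l-\theta_k$, $g'=\theta_m-\theta_k$ and $S=\|g\|^2+\|g'\|^2\ge2\Delta^2$. The event implies $\langle\xi_i,g+g'\rangle\ge S/2$, while $\|g+g'\|^2\le2S-\Delta^2$. Its probability is therefore at most
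$$\bar\Phi\Big(\frac{S}{2\sqrt{2S-\Delta^2}}\Big)\le\bar\Phi(\Delta/\sqrt3)\le qe^{-\Delta^2/24}.$$
The same holds under $z'$. The two error probabilities of the test thus exceed $a(z,z')$ and $a(z',z)$ by at most $Kqe^{-\Delta^2/24}$.

The laws under $z$ and $z'$ differ only by a Gaussian shift of length $\Delta_{kl}$. With $\bar a=a+Cq\Delta^{-2}$, Lemma S3 gives $\bar a(z,z')\bar a(z',z)\ge Q(z,z')^2$. Hence, for any real vector $\psi$,
$$2Q(z,z')\psi(z)\psi(z')\le\bar a(z,z')\psi(z)^2+\bar a(z',z)\psi(z')^2.$$
Summing over unordered neighbouring pairs yields
$$Q\preceq\operatorname{diag}(R'+Cnq\Delta^{-2}).\tag{5}$$

*Part (a), partitions.* Let $\bar z$ assign each point to its nearest true centre. Given $\hat{\mathcal G}$, choose the labelling $y$ of it that is closest to $\bar z$. Put $\hat z=y$ if $d_H(y,\bar z)\le c_0n/4$, and put $\hat z=\bar z$ otherwise.

Let $z\in\mathcal Z$. The event $d_H(\bar z,z)\le c_0n/8$ fails with probability at most $2^n(Kq)^{c_0n/8}\le q^2$. On that event there are two cases.

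- If $\hat z=y$, then $d_H(y,z)\le3c_0n/8$. The block labelled $k$ contains more than half of cluster $k$, for each $k$. So $y$ is an optimal labelling, and $d_H(y,z)$ equals the loss.
- Otherwise the triangle inequality shows that the loss exceeds $c_0n/8\ge d_H(\hat z,z)$.

Thus $R'\le R+nq^2$ on $\mathcal Z$, and (5) gives (a).

*Part (b).* Apply the Perron–Frobenius theorem to $Q_A-\operatorname{diag}(r)$ on each connected component of $A$. This gives $f>0$ on $A$ with $Q_Af\le rf$. Extend $f$ by zero and use its guide. Truncation increases a ratio by at most $1/H$, so
$$\mathcal R(x)\le r(x)+Knq/H\qquad(x\in A).\tag{6}$$
By (4) and Markov's inequality, the probability that $\mathcal E$ holds and $\tilde z$ leaves the stated ball is at most $Cqe^{\Delta^2/8}\le C/\Delta$. Since $\mathcal R\le KHnq$, Lemma S2 proves (b).

*Part (c).* The upper bound holds because the failure probability is at most $R$.

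For the lower bound, note that $nq\le1/\Delta$, and put $L=\log\Delta$. Let $J$ contain the diseases whose squared distances to their two nearest true centres differ by at most $4\log L$. Let $N_0$ count the $i\notin J$ with $\bar z_i\ne z_i$. The tail bounds in S1 and independence give
$$EN_0\le Cnq/L,\qquad E[|J|(|J|-1)]\le(CnqL)^2.$$
Both are $o(nq)$.

If $|J|=1$ and some $y\in[K]^n$ induces $\hat{\mathcal G}$ and agrees with $\bar z$ off $J$, take $\hat z=y$. Otherwise take $\hat z=\bar z$. When $z\in\mathcal Z$, $|J|=1$, $N_0=0$ and $\hat{\mathcal G}$ is correct, the only candidate is $y=z$. Consequently,
$$d_H(\hat z,z)\le1\{\hat{\mathcal G}\text{ is wrong}\}+2N_0+|J|(|J|-1).$$
Take expectations and apply (5). ∎

### S3. Proof of Theorem 3.2

The lower bound follows by testing Theorem 3.1(a) against a top eigenvector of $Q_A$.

For the upper bound we use a discrete version of IMS localization (see Cycon et al. (1987)). Fix $\delta_0>0$. Cover the space of tables by a uniformly shifted grid of cubes of side $\delta_0/K^2$, and group the labellings by the cube containing $M(x)$. Split $Q=Q^{\rm in}+Q^{\rm out}$ into its entries within and between groups.

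The group of $x$ lies in $A_{\delta_0}(M(x))$. Hence $Q^{\rm in}\preceq\operatorname{diag}(\Lambda(A_{\delta_0}(M(x))))$.

By (1), neighbours that differ at $i$ are separated with probability at most $2K^2(1+\kappa_i)/(n\delta_0)$. So the symmetric nonnegative matrix $EQ^{\rm out}$ has row sums at most $4K^3q/\delta_0$. Averaging over the shift gives
$$Q\preceq\operatorname{diag}(r),\qquad r(x)=\Lambda(A_{\delta_0}(M(x)))+4K^3q/\delta_0.$$

Apply this to the matrix $\hat Q$ built from the $\hat q_{kl}$, with $\delta_0=1/\hat\Delta$, and use the guide constructed in Theorem 3.1(b). This procedure requires no unknown quantity.

On $\mathcal E$, replacing $\hat q_{kl}$ by $q_{kl}$ changes the eigenvalues and $\mathcal R$ by at most $CHnq\Delta^{-1/4}$. Also $q/\delta_0=o(nq)$. So (6) gives
$$\mathcal R(x)\le\Lambda(A_{\delta_0}(M(x)))+o(nq).$$
By (4), outside an event of probability $Cq\Delta$ we have $\|M(\tilde z)-M(z)\|_1\le1/(2\Delta)$ and $\delta_0\le3/(2\Delta)$. Then $A_{\delta_0}(M(\tilde z))\subset A_\delta(M(z))$. Lemma S2 completes the proof. ∎

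### S4. Proof of Theorem 3.3

*Part (a).* Rule (2) has the guide
$$\rho_i(k,l)=\prod_j\left(\frac{M^{(i)}_{l,x_j}+1/H}{M^{(i)}_{k,x_j}+1/H}\right)^{P_{ij}/2},$$
where $M^{(i)}$ is now computed from $x$. It depends only on $x_{-i}$ and lies in $[1/H,H]$.

At most $\sqrt n$ indices have $\kappa_i>\sqrt n$. For the others, replacing $M^{(i)}$ by $M=M(x)$ changes $\rho_i$ by a factor $1+O(H/\sqrt n)$. Making this replacement for all $i$ therefore changes $\mathcal R$ by $o(nq)$. After the replacement, the weighted arithmetic–geometric mean inequality gives
$$\sum_{i:x_i=k}\rho_i(k,l)\le n\sum_hM_{kh}\sqrt{\frac{M_{lh}+1/H}{M_{kh}+1/H}}\le n\sum_h\sqrt{M_{kh}(M_{lh}+1/H)}.$$
Hence $\mathcal R(x)\le nF(M(x))+o(nq)$. Since $|F(M)-F(M')|\le Cq\|M-M'\|_1^{1/2}$, the risk bound follows from (4) and Lemma S2. The inequality $nF\le B$ is Cauchy–Schwarz.

*Parts (b) and (c).* For any probability $\nu$ on $[K]^n$, restricting $\sqrt\nu$ to $A$ shows that
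$$\Lambda(A)\ge\langle\sqrt\nu,Q\sqrt\nu\rangle-2Knq\sqrt{\nu(A^c)}.\tag{7}$$

For (b), let the labels be independent with probabilities $n_k(z)/n$. The quadratic form in (7) equals $B(z)$.

For (c), let the matched pairs be independent, each with the symmetric joint law $M(z)$. The quadratic form equals $nF(M(z))$, and $E_\nu M(x)=M(z)$.

In both cases, Chebyshev's inequality bounds the probability of leaving the relevant set by $C/(n\delta^2)\to0$. Apply (7), and for (b) also the lower bound in Theorem 3.2. ∎

### S5. Proof of Theorem 3.4

For any $\nu$ with marginals $\Pi$, Cauchy–Schwarz gives
$$\langle\sqrt\nu,Q\sqrt\nu\rangle=\sum_i\sum_{k\ne l}q_{kl}\sum_{x_{-i}}\sqrt{\nu(k,x_{-i})\nu(l,x_{-i})}\le G(\Pi),\tag{8}$$
with equality for product measures.

*Lower bound.* Take the product measure of a maximizer for $\Gamma_{\delta/2}(M)$. Because $P_{ii}=0$, the mean of $M(x)$ is $n^{-1}\Pi^\top P\Pi$. By (1) and the Efron–Stein inequality, each entry has variance at most
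$$Cn^{-2}\sum_i(1+\kappa_i)^2\le C(1+\|P\|_F^2)/n\to0.$$
Now use (7).

*Upper bound.* We condition on a noisy linear observation, an idea from stochastic localization (Eldan (2020), El Alaoui and Montanari (2022)).

Let $\psi\ge0$ be a unit top eigenvector on $A=A_\delta(M)$, extended by zero. Draw $x$ from $\psi^2$, and let $Z$ be its $n\times K$ indicator matrix. Observe $y=PZ+\sigma\Xi$, where $\Xi$ is standard Gaussian and $\sigma^4=\|P\|_F^2/n\to0$. Let $\nu_y$ be the posterior of $x$, and put $\Pi_y=E(Z\mid y)$.

For neighbours that differ at $i$, the Hellinger affinity of the two laws of $y$ is $\exp\{-\|Pe_i\|^2/(4\sigma^2)\}$. The average $E\langle\sqrt{\nu_y},Q\sqrt{\nu_y}\rangle$ equals $\langle\psi,Q\psi\rangle$ with each entry of $Q$ multiplied by this affinity. The matrix of differences has row sums at most $Kq\|P\|_F^2/(4\sigma^2)=o(nq)$. By (8),
$$\Lambda(A)\le EG(\Pi_y)+o(nq).$$

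By convexity, $E\{M(x)\mid y\}$ is within $\delta$ of $M$. It differs from $n^{-1}\Pi_y^\top P\Pi_y$ by
$$n^{-1}E\{(Z-\Pi_y)^\top P(Z-\Pi_y)\mid y\}.$$
We have $\|Z-\Pi_y\|_F^2\le2n$. Since the posterior mean is the best predictor,
$$E\|P(Z-\Pi_y)\|_F^2\le E\|PZ-y\|_F^2=nK\sigma^2.$$
So the difference has expected norm at most $C\sigma$. Thus $\Pi_y$ is feasible for $\Gamma_{2\delta}(M)$ with probability tending to one. Since $G\le Knq$, the result follows. ∎

### S6. Proof of Corollary 4.1

Code the labels as $\pm1$. Put $\bar x=n^{-1}\sum_ix_i$, $m(x)=n^{-1}x^\top Px$ and $m=1-2\epsilon$. Because $P$ is symmetric and doubly stochastic,
$$M_{kh}(x)=\tfrac14\{1+(k+h)\bar x+kh\,m(x)\}.$$
Thus $M(x)$ is close to $M_\epsilon$ exactly when $(\bar x,m(x))$ is close to $(0,m)$.

For small $\delta$, Theorems 3.2 and 3.3(a) give
$$\Lambda(A_\delta(M_\epsilon))\le\max_{x\in A_\delta(M_\epsilon)}nF(M(x))+o(nq).$$
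Since $F(M_\epsilon)=2q\sqrt{\epsilon(1-\epsilon)}$, the upper bound follows.

For the lower bound, take independent labels with means $\sqrt m\,z_i^0$. Then $(\bar x,m(x))\to(0,m)$ in probability, by Efron–Stein with $\kappa_i=1$. The quadratic form in (7) is $nq\sqrt{1-m}=nq\sqrt{2\epsilon}$.

Part (a) follows from Theorem 3.3(c).

For (b), let $\Pi$ be feasible for $\Gamma_{2\delta}(M_\epsilon)$, and put $u_i=\Pi_{i,+}-\Pi_{i,-}$. Then $\|u\|^2\ge u^\top Pu\ge n(m-2\delta)$. By concavity,
$$G(\Pi)=q\sum_i\sqrt{1-u_i^2}\le nq\sqrt{2\epsilon+2\delta}.$$
Apply Theorem 3.4.

For (c), let $S_\ell$ be the adjacency matrix of the cube $\{\pm1\}^\ell$, so that $Q=qS_n$. Let $\ell e_\ell(b)$ be the largest eigenvalue of
$$S_\ell+b\operatorname{diag}\Big(\sum_{i<\ell}x_ix_{i+1}\Big).$$
This is minus the Hamiltonian of the transverse-field Ising chain, and Pfeuty (1970) shows that $e_\ell(b)\to e(b)$ for every $b\ge0$.

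On the cycle, $m(x)=n^{-1}\sum_ix_ix_{i+1}$, with indices taken modulo $n$. Testing with a top eigenvector on $A_\delta(M_\epsilon)$ gives
$$\Lambda(A_\delta(M_\epsilon))/(nq)\le e_n(b)-b(m-\delta-1/n).$$
Hence $\overline V\le e(b)-bm$ for every $b\ge0$.

Conversely, $e$ is convex and continuously differentiable, with $e'(0)=0$ and $e'(b)\to1$ as $b\to\infty$. Choose $b>0$ with $e'(b)=m$, which minimizes $e(b)-bm$. Let $\psi_\ell$ be the positive unit top eigenvector at this $b$. It is unique, and so invariant under $x\mapsto-x$. Differentiating the simple eigenvalue gives
$$e_\ell'(b)=\ell^{-1}E_{\psi_\ell^2}\sum_{i<\ell}x_ix_{i+1},\qquad \ell^{-1}\langle\psi_\ell,S_\ell\psi_\ell\rangle=e_\ell(b)-be_\ell'(b).$$
Each $e_\ell$ is convex, so $e_\ell'(b)\to m$.

Let $\nu$ consist of independent consecutive blocks with law $\psi_\ell^2$, with any remaining labels uniform. For fixed $\ell$, the law of large numbers gives $(\bar x,m(x))\to(0,e_\ell'(b))$ in probability. For fixed $\delta$ and all large $\ell$, (7) therefore yields
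$$\liminf_{n\to\infty}\Lambda(A_\delta(M_\epsilon))/(nq)\ge e_\ell(b)-be_\ell'(b).$$
Letting $\ell\to\infty$ gives $\underline V\ge e(b)-bm$. ∎
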